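\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Two-Sentence Proof of Risk Control for Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angelopoulos showed that a calibration algorithm controls a possibly non-monotonic risk whenever it is stable with respect to a reference algorithm that does so with enough slack.
His proof evaluates two averages over the data.
We give a two-sentence proof that evaluates neither: it selects one datapoint at which stability holds and moves that point to the end of the dataset.
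The original proof is already short, so the saving is modest.
The argument covers the full theorem and also removes a hypothesis, since the calibration algorithm need not be symmetric.
An example shows that symmetry of the reference algorithm cannot be dropped.
\end{abstract}

\section{Introduction}

Let $D_{1:n+1}=(Z_1,\ldots,Z_{n+1})$ be an exchangeable sequence of feature-label pairs $Z_i=(X_i,Y_i)$.
An algorithm $\A$ sees the calibration data $D_{1:n}$ and returns a parameter $\theta$, which incurs a loss $\ell(Z_{n+1};\theta)\in[0,1]$ on the test point.
The algorithm controls the risk at level $\alpha$ if
\begin{equation}
\label{eq:goal}
\E\bigl[\ell(Z_{n+1};\A(D_{1:n}))\bigr]\le\alpha .
\end{equation}

Conformal risk control~\cite{ABFLS}, which grew out of conformal prediction~\cite{VGS}, achieves~\eqref{eq:goal} for losses that are monotonic in a scalar parameter.
Angelopoulos~\cite{Ang} replaced monotonicity by a comparison with a reference algorithm $\A^*$ that sees all $n+1$ points.
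Write $D_{-i}$ for the sequence that remains after deleting $Z_i$, kept in its original order.
Then $\A$ is called \emph{$\beta$-stable with respect to $\A^*$} when
\begin{equation}
\label{eq:stable}
\E\left[\frac{1}{n+1}\sum_{i=1}^{n+1}\ell(Z_i;\A(D_{-i}))\right]
\le
\E\left[\frac{1}{n+1}\sum_{i=1}^{n+1}\ell(Z_i;\A^*(D_{1:n+1}))\right]+\beta .
\end{equation}
An algorithm is \emph{symmetric} if reordering its input does not change its output.
The following statement is the main theorem of that paper~\cite[Theorem~1]{Ang}, except that there both $\A$ and $\A^*$ are assumed symmetric.

\begin{theorem}
\label{thm:main}
Let $D_{1:n+1}$ be exchangeable, let $\A^*$ be symmetric, and let $\A$ be $\beta$-stable with respect to $\A^*$. If
\begin{equation}
\label{eq:reference}
\E\bigl[\ell(Z_{n+1};\A^*(D_{1:n+1}))\bigr]\le\alpha-\beta,
\end{equation}
then
\[
\E\bigl[\ell(Z_{n+1};\A(D_{1:n}))\bigr]\le\alpha .
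\]
\end{theorem}

The idea is to find one stable datapoint and let it serve as the test point.

\begin{proof}
An inequality between two averages must hold for at least one pair of corresponding terms, so by~\eqref{eq:stable} some nonrandom index $i$ satisfies
\begin{equation}
\label{eq:one}
\E\bigl[\ell(Z_i;\A(D_{-i}))\bigr]\le\E\bigl[\ell(Z_i;\A^*(D_{1:n+1}))\bigr]+\beta .
\end{equation}
Since $(D_{-i},Z_i)$ and $(D_{1:n},Z_{n+1})$ have the same law and the same image under $\A^*$, the left side is the risk in~\eqref{eq:goal}, and the right side is at most $\alpha$ by~\eqref{eq:reference}.
\end{proof}

The closest earlier argument, and the simplest earlier proof of the theorem that we know, is the one in~\cite{Ang}.
It first identifies each of the two averages in~\eqref{eq:stable} with its last term,
\begin{align}
\E\left[\frac{1}{n+1}\sum_{i=1}^{n+1}\ell(Z_i;\A(D_{-i}))\right]
&=\E\bigl[\ell(Z_{n+1};\A(D_{1:n}))\bigr],
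\label{eq:loo}\\
\E\left[\frac{1}{n+1}\sum_{i=1}^{n+1}\ell(Z_i;\A^*(D_{1:n+1}))\right]
&=\E\bigl[\ell(Z_{n+1};\A^*(D_{1:n+1}))\bigr],
\label{eq:full}
\end{align}
and then substitutes into~\eqref{eq:stable} and applies~\eqref{eq:reference}.
Each identity involves a relabeling of the data for every index, and each is justified there by exchangeability and symmetry.
The proof above needs neither identity.
It relabels the data once, and it uses one symmetry assumption instead of two.
Bai and Ramdas~\cite[Lemma~3.1]{BR} also argue through~\eqref{eq:loo}, again for symmetric $\A$, to characterize the algorithms that are valid under every exchangeable law.
Their lemma has no reference algorithm.

We claim no new probabilistic principle.
Passing from an average to one good term is the pigeonhole principle, and relabeling datapoints is a standard device in the stability literature~\cite{BE}.
For independent data, \eqref{eq:loo} is the classical unbiasedness of the leave-one-out error~\cite{LB}, and the link between average leave-one-out stability and expected generalization is well known; see~\cite[Section~2.2]{GS}.
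What we contribute is the order of the two steps, together with the observation that symmetry of $\A$ is superfluous.

\subsection{Symmetry is Needed Only for the Reference Algorithm}

Swapping $Z_i$ with $Z_{n+1}$ would scramble the input of $\A$.
Moving $Z_i$ to the end leaves that input in order, which is why the proof asks nothing of $\A$ beyond stability.
(The same permutations show that~\eqref{eq:loo} itself holds without symmetry.)
Theorem~\ref{thm:main} therefore applies directly to stable algorithms that process the calibration points sequentially.

The statement of~\cite[Theorem~1]{Ang} mentions only the symmetry of $\A$; that of $\A^*$ comes from a convention announced just before it.
It is the convention that is indispensable.

\begin{proposition}
\label{prop:symmetry}
For every $n\ge1$, Theorem~\ref{thm:main} becomes false if symmetry is required of $\A$ instead of $\A^*$, even for i.i.d.\ data.
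\end{proposition}

\begin{proof}
Take constant features, independent labels uniform on $\{0,1\}$, and $\ell((x,y);\theta)=|y-\theta|$ for $\theta\in\{0,1\}$.
Let $\A$ always return $0$, and let $\A^*$ return the last label of its input.
The two expectations in~\eqref{eq:stable} are $\frac12$ and $\frac{n}{2(n+1)}$, and the expectation in~\eqref{eq:reference} is $0$.
Both hypotheses thus hold with $\alpha=\beta=\frac{1}{2(n+1)}$, while the risk of $\A$ is $\frac12>\alpha$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete as given.
Section~\ref{sec:methods} checks that it also covers the two extensions noted in~\cite{Ang}, to unbounded losses and to vector-valued ones.

\section{Methods}
\label{sec:methods}

\subsection{Setup and Notation}
\label{sec:setup}

Throughout the paper, datapoints and parameters may lie in arbitrary measurable spaces, and all losses and algorithms are measurable.
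From here on, $\ell$ may take any real values, and $\alpha,\beta\in\R$.
We require only that the expectations in~\eqref{eq:goal}, \eqref{eq:stable} and~\eqref{eq:reference} exist in $[-\infty,\infty]$, so that the theorem has a meaning.
Abbreviate
\[
U_i=\ell(Z_i;\A(D_{-i})),\qquad V_i=\ell(Z_i;\A^*(D_{1:n+1})),
\]
and let a bar denote the average over $i=1,\ldots,n+1$.
For exchangeable data and symmetric $\A^*$, moving $Z_i$ to the end shows that $(U_i,V_i)$ has the law of $(U_{n+1},V_{n+1})$.
In particular, $\E[U_i]$ and $\E[V_i]$ exist.

\subsection{Guarantees for Unbounded Losses}

For integrable losses, the proof of Theorem~\ref{thm:main} applies word for word.
Infinite expectations also cause no harm.

\begin{proposition}
\label{prop:unbounded}
Theorem~\ref{thm:main} holds in the setting of Section~\ref{sec:setup}.
\end{proposition}

\begin{proof}
Only the existence of an index satisfying~\eqref{eq:one} needs checking.
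If there is none, choose real numbers $c_i$ with $\E[U_i]>c_i>\E[V_i]+\beta$ for all $i$.
The negative parts of the $U_i$ and the positive parts of the $V_i$ are then integrable, so expectation is additive on each family.
Hence $\E[\bar U]>\bar c>\E[\bar V]+\beta$, contradicting~\eqref{eq:stable}.
\end{proof}

\subsection{Guarantees for Vector-Valued Losses}

The gradient guarantees of~\cite{Ang} use a version of the theorem for a function $g(z;\theta)\in\R^d$, such as $g=\nabla_\theta\ell$.
That version~\cite[Theorem~2]{Ang} follows as well, again without symmetry of $\A$.
Write $\preceq$ for the coordinatewise order.

\begin{corollary}
Let $D_{1:n+1}$ be exchangeable, let $\A^*$ be symmetric, and let $\alpha,\beta\in\R^d$.
Suppose each coordinate of $g$ is a loss as in Section~\ref{sec:setup}, and that~\eqref{eq:stable} and~\eqref{eq:reference} hold with $g$ and $\preceq$ replacing $\ell$ and $\le$.
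Then
\[
\E\bigl[g(Z_{n+1};\A(D_{1:n}))\bigr]\preceq\alpha .
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:unbounded} to each coordinate of $g$.
\end{proof}

\section{Discussion}

The step from stability to risk control takes one index and one permutation.
This is shorter than the original argument and assumes less, although both proofs are elementary and both rest on relabeling exchangeable data.

In applications, most of the effort goes into verifying the hypothesis~\eqref{eq:stable} with a small $\beta$, and our proof does not reduce that effort.
Stability bounds for root-finding and for empirical risk minimization are given in~\cite{Ang}, and further bounds for threshold rules in~\cite{JWHD,WYY}.
It would be useful to have comparable bounds for order-dependent calibration algorithms, which Theorem~\ref{thm:main} now admits.

\end{document}
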